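\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\site}{\mathit{site}}
\begin{document}
\mainmatter
\title{On Maximum Degree and Diameter in Basic Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the basic network creation game, a node may swap one incident edge in order to lower its sum of distances to the other nodes. Nikoletseas, Panagopoulou, Raptopoulos and Spirakis showed that an equilibrium with $n$ nodes and maximum degree $\Delta$ has diameter $O(n/\Delta)$. We determine how far this bound can be improved. For suitable constants $c,C>0$ and all large $n$, we construct equilibria of maximum degree $\Theta(\Delta)$ and diameter $\Omega(n/\Delta)$ whenever $n2^{-c\sqrt{\log n}}\le\Delta\le cn/\log n$. On the other hand, $\Delta\ge Cn/\log n$ forces the diameter to be at most $14$. Thus the largest possible diameter falls from logarithmic to constant while the degree changes by a constant factor.

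The lower bound rests on a probabilistic construction of regular graphs of constant degree in which every swap raises the cost of the swapping node by $\Omega(n)$. Their diameter can be given any order of magnitude between $\log n$ and $2^{c\sqrt{\log n}}$.
\end{abstract}

\section{Introduction}

A network without a designer settles into a shape that none of its participants wishes to change. \emph{Network creation games} ask how bad such a shape can be. In the game of Fabrikant et al.~\cite{FLMPS03}, every node buys links at a fixed price and also pays its distances to all other nodes. The inefficiency of an equilibrium is then bounded in terms of its diameter, which has made the diameter the central parameter of the subject.

Alon et al.~\cite{ADHL13} removed the price from the model. In their \emph{basic network creation game}, the only move of a node is to replace one incident link by another. For the sum version they proved that equilibria on $n$ nodes have diameter $2^{O(\sqrt{\log n})}$, and they conjectured a polylogarithmic bound. Better bounds were later obtained under minimum degree assumptions~\cite{MS12} and for bipartite, block and cactus graphs~\cite{AAM23}.

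Nikoletseas et al.~\cite{NPRS15} showed that a single well connected node already limits the diameter. If $\Delta^{(k)}$ is the largest number of nodes within distance $k$ of one node, their Theorem~2 states that every equilibrium $G$ satisfies
\begin{equation}\label{source}
\diam(G)\le \frac{6n}{\Delta^{(k)}}+2+4k .
\end{equation}
They deduced that the diameter is $O(\log^l n)$ if the maximum degree is at least $n/\log^l n$ (their Corollary~2), or if there are no leaves and at least $n^2/\log^l n$ edges (their Theorem~3). They asked whether their method gives stronger bounds.

Examples have been harder to find. For a long time the largest known diameter of an equilibrium was three~\cite{ADHKL14}. Lavrov, Loh and Messegu\'e~\cite{LLM19} built graphs of diameter $2^{\Omega(\sqrt{\log n})}$ in which almost all distances are equal. Schlegel~\cite{S26} turned them into equilibria of the max-distance game, and noted that his construction fails for sums of distances. Recently, Alimi et al.~\cite{ABGL26} found swap equilibria of diameter $\Theta(\sqrt{\log n/\log\log n})$, whose degrees grow with $n$. To our knowledge this is the best lower bound in the literature.

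\subsection{Our Contribution}

Our main result, Theorem~\ref{tight}, is that (\ref{source}) is tight up to a constant factor. For all large $n$ and all $\Delta$ with $n2^{-c\sqrt{\log n}}\le\Delta\le cn/\log n$, there is an equilibrium of maximum degree $\Theta(\Delta)$ and diameter $\Omega(n/\Delta)$. Apart from the value of $c$, this range cannot be extended at either end. For smaller $\Delta$, the general bound of~\cite{ADHL13} is stronger than (\ref{source}). For $\Delta\ge Cn/\log n$, we show in Theorem~\ref{upper} that the diameter is at most $14$. In particular, Corollary~2 of~\cite{NPRS15} is optimal for every $l>1$, while for every $l<1$ its bound can be replaced by a constant. The bound for dense graphs can be replaced by a constant for every $l$.

The examples arise by attaching about $\Delta$ leaves to one vertex of a core graph. A distant vertex can then gain about $\Delta$ times the diameter by linking to that vertex. To reach diameter $\Omega(n/\Delta)$ in this way, we need a core in which every swap \emph{loses} $\Omega(n)$. Theorem~\ref{core} provides such cores, of constant degree and of any diameter from order $\log n$ to $2^{c\sqrt{\log n}}$. As a by-product, the conjecture of~\cite{ADHL13} fails even for regular graphs of constant degree.

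We use several earlier ideas. The plan of giving every edge many destinations that no other edge serves is that of Alimi et al.~\cite{ABGL26}. Our skeleton graph is modelled on the Hanoi graphs of~\cite{LLM19}, in which a vertex remembers only logarithmically many symbols. The gadget is a variant of the de Bruijn graph~\cite{dB46}, and its copies are joined as in a permutation voltage graph~\cite{GT77}. The upper bound starts from the averaging over swaps used in~\cite{NPRS15}.

\subsection{Organization of the Paper}

Section~\ref{first} contains the model and two simple lemmas. We prove the upper bounds in Section~\ref{above}. In Section~\ref{below} we state the theorem on cores and derive the lower bound from it. The cores are constructed in Section~\ref{construction}. Section~\ref{conclusions} lists some open questions.

\subsection{Notation}

Graphs are simple and undirected, and logarithms are to base $2$. We write $W_G(v)=\sum_z\dist_G(v,z)$, which is infinite if $G$ is disconnected. The \emph{$k$-vicinity} of $v$ is $B_v(k)=\{z:\dist(v,z)\le k\}$. A \emph{leaf} is a vertex of degree $1$, and $\deg_{-1}(v)$ counts the neighbors of $v$ that are not leaves. We put $t^+=\max\{t,0\}$. A \emph{factor} of a word is a sequence of consecutive symbols in it.

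\section{Diameter and Maximum Degree in Swap Equilibria}

\subsection{The Model and some First Results}\label{first}

A \emph{swap} by a vertex $x$ deletes an edge $xy$ and inserts an edge $xw$, where $w\ne x$ is not adjacent to $x$. A connected graph is in \emph{sum-swap equilibrium} (SSE) if no vertex $x$ has a swap that decreases $W(x)$.

Part A of the next lemma is known (see \cite[Lemma~1]{NPRS15} and \cite[Lemmas~3 and~4]{AAM23}). We include the short proof.

\begin{lemma}\label{basic}
Let $G$ be in SSE and have $n\ge3$ vertices.
\begin{description}
\item[A.] Every bridge is incident to a leaf, and all leaves have the same neighbor.
\item[B.] $|W(u)-W(v)|\le n$ for all vertices $u,v$.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} Let $uv$ be a bridge with sides $S_u,S_v$, where $|S_u|\le|S_v|$. If $u$ had another neighbor $u'$, then $u'$ could swap $u'u$ for $u'v$, gaining $|S_v|$ and losing at most $|S_u|-1$. Next, a leaf that moves from $v$ to $v'$ changes its cost by $W(v')-W(v)-\dist(v,v')$. If distinct vertices $v,v'$ both carried leaves, one of the two opposite moves would be profitable.

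\emph{Part B.} This is clear for adjacent vertices. Otherwise let $u$ swap the first edge $uy$ of a shortest path to $v$ for $uv$. A shortest path from $v$ to $z$ either avoids $uy$ or traverses it from $y$ to $u$. In both cases the new distance from $u$ to $z$ is at most $1+\dist(v,z)$. Hence $W(u)\le n+W(v)$. \qed
\end{proof}

\begin{lemma}\label{leaves}
Let $G$ be a connected graph in which every swap increases the cost of the swapping vertex by at least $\ell\cdot\diam(G)$. Attach $\ell$ new leaves to a vertex $h$ that minimizes $W_G$. Then the resulting graph is in SSE.
\end{lemma}
\begin{proof}
A new leaf that moves to $v\in V(G)$ changes its cost by $W_G(v)-W_G(h)+(\ell-1)\dist(v,h)\ge0$. If it moves to another new leaf, it gains $1$ and loses at least $1$. If $h$ gives up a new leaf, the graph becomes disconnected.

Now let $x\in V(G)$ swap an edge $xy$ of $G$ for $xw$. Its distance to each new leaf drops by at most $\diam(G)$. This settles the case $w\in V(G)$. It also settles the case where $w$ is a new leaf and $x$ is not adjacent to $h$, because the distances from $x$ to $V(G)$ are then no smaller than after swapping $xy$ for $xh$. Finally, if $w$ is a new leaf and $x$ is adjacent to $h$, only the distance to $w$ drops, by $1$, while the distance to $y$ grows. \qed
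\end{proof}

\subsection{Very Large Degree and Dense Graphs}\label{above}

Part A of the following theorem is the case $k=1$ of (\ref{source}), up to the constants. We reprove it because the other parts use the argument.

\begin{theorem}\label{upper}
There is a constant $C$ such that the following hold for every graph $G$ in SSE with $n\ge 3$ vertices and maximum degree $\Delta$.
\begin{description}
\item[A.] $\diam(G)\le 4n/\Delta+8$.
\item[B.] If $\Delta\ge Cn/\log n$, then $\diam(G)\le14$.
\item[C.] If $n\ge C$ and $\deg_{-1}(h)\ge n^{0.98}$ for some vertex $h$, then $\diam(G)\le14$. In particular, this holds if $n\ge C$ and $G$ has at least $n^{1.99}$ edges.
\end{description}
\end{theorem}
\begin{proof}
Let $h$ be a vertex of degree at least $n/K$ and let $r$ be its eccentricity. For a vertex $x$ with $t=\dist(x,h)\ge4$, put
\[
g=\sum_z\bigl(\dist(x,z)-1-\dist(h,z)\bigr)^+,\qquad
g'=\sum_z\bigl(1+\dist(h,z)-\dist(x,z)\bigr)^+ .
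\]
The neighbors of $h$ give $g\ge(t-3)n/K$, and Lemma~\ref{basic} gives $g'\le g+2n$.

Assign each $z\ne x$ to the first edge of a fixed shortest path from $x$ to $z$. Let $x$ swap a non-bridge $xy$ for $xh$. Only the vertices assigned to $xy$ can move away from $x$. If some shortest path from $h$ to $z$ avoids $xy$, the new distance from $x$ to $z$ is at most $1+\dist(h,z)$. This applies to every $z$ that contributes to $g$, so the decreases in distance total at least $g$.

Call $z$ \emph{trapped} if it is assigned to $xy$ and all shortest paths from $h$ to $z$ use $xy$. A vertex that is not trapped moves away by at most its term in $g'$. A trapped vertex has term $t+1$ in $g'$. It moves away by at most $2r-1$, because $xy$ lies on a fundamental cycle of a breadth-first tree rooted at $h$, and this cycle has length at most $2r+1$.

\emph{Part A.} Suppose that $r\ge5$, and let $x$ be a non-leaf farthest from $h$, so $t\ge r-1$. By Lemma~\ref{basic}, $x$ lies on a cycle and so has at least two non-bridges $xy$. For each of them $\dist(h,y)\le t$. A shortest path from $h$ can therefore use $xy$ only from $y$ to $x$, and no vertex is trapped. Adding the equilibrium conditions of two swaps gives $2g\le g'\le g+2n$. Thus
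\begin{equation}\label{ecc}
r\le 2K+4,
\end{equation}
which is also true for $r\le4$. Taking $K=n/\Delta$ proves part A.

For the other parts it suffices to show that $r\le7$, so assume that $r\ge8$. Call a vertex \emph{remote} if its distance from $h$ is at least $\lfloor r/2\rfloor$. Fix $x_0$ at distance $r$ from $h$. Let $S$ be the set of vertices joined to $x_0$ by a shortest path consisting of remote vertices. The difference $\dist(x_0,z)-\dist(h,z)$ is at least $-r$ for all $z$, and at least $r-2(\lfloor r/2\rfloor-1)\ge2$ for $z\notin S$. Since $W(x_0)-W(h)\le n$, we obtain
\begin{equation}\label{many}
|S|\ge n/(r+2).
\end{equation}

\emph{Part B.} If $G$ has at least $\Delta/16$ leaves, let $h$ be their common neighbor and $K=16n/\Delta$. Then $S$ contains no leaf. Otherwise let $h$ have degree $\Delta$ and put $K=n/\Delta$. As $r+2\le8K$ by (\ref{ecc}), in both cases $S$ contains at least $n/(16K)$ non-leaves.

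For a remote non-leaf $x$ we have $2r-1\le4(t+1)$ and $t-3\ge r/9$. Adding the equilibrium conditions over all non-bridges at $x$ gives $\deg_{-1}(x)\,g\le4g'\le4g+8n$, so $\deg_{-1}(x)\le4+72K/r$. Counting paths of length at most $2r$ from $x_0$, we find
\[
\frac{n}{16K}\le\Bigl(5+\frac{72K}{r}\Bigr)^{2r}\le 25^r e^{29K}=2^{O(K)} .
\]
Hence $K=\Omega(\log n)$, a contradiction if $C$ is large.

\emph{Part C.} Put $K=n^{0.02}$ and fix shortest paths from $h$ to all vertices. Some non-bridge at $h$ starts at most $K$ of them, so deleting it costs $h$ at most $2rK$. Let $k=\lfloor r/4\rfloor-1\ge r/11$. Swapping this edge for an edge to a remote vertex $v$ brings all of $B_v(k)$ closer to $h$. Hence $|B_v(k)|\le2rK$ for every remote $v$. A path of length at most $2r$ splits into $22$ paths of length at most $k$, so $|S|\le(2rK)^{22}$. Now (\ref{ecc}) and (\ref{many}) give $n=O(K^{45})=O(n^{0.9})$, which is false for large $n$. \qed
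\end{proof}

\subsection{Tightness below the Threshold}\label{below}

The following theorem is proved in Section~\ref{construction}.

\begin{theorem}\label{core}
There are constants $d,C_0,c_0,\gamma>0$ with the following property. For all large $n$ and all $K$ with $C_0\log n\le K\le2^{c_0\sqrt{\log n}}$, there is a $d$-regular graph on $N$ vertices, $n-n/K^2\le N\le n$, with diameter between $K$ and $7K$, in which every swap increases the cost of the swapping vertex by at least $\gamma N$.
\end{theorem}

\begin{theorem}\label{tight}
There is a constant $c>0$ such that, for all large $n$ and all integers $\Delta$ with
\[
n\,2^{-c\sqrt{\log n}}\le\Delta\le \frac{cn}{\log n},
\]
some graph in SSE has $n$ vertices, maximum degree between $\Delta$ and $2\Delta$, and diameter at least $cn/\Delta$.
\end{theorem}
\begin{proof}
We may assume that $\gamma\le1$. Let $K=\gamma n/(30\Delta)$. If $c$ is small, Theorem~\ref{core} applies to $n-\Delta$ and $K$. Let $G$ be the resulting graph and put $\ell=n-N$. For large $n$ we have $\Delta\le\ell\le\Delta+n/K^2\le3\Delta/2$ and $N\ge n/2$. Therefore $\ell\cdot\diam(G)\le 21\Delta K/2\le\gamma N$. Attach $\ell$ leaves as in Lemma~\ref{leaves}. The resulting equilibrium has maximum degree $\ell+d\le2\Delta$ and diameter at least $K$. \qed
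\end{proof}

In these graphs $\Delta^{(k)}=\Theta(\Delta)$ for every fixed $k\ge1$. Hence (\ref{source}) is tight up to a constant factor for every fixed $k$. Theorems~\ref{upper} and~\ref{tight} also give the following.

\begin{corollary}
Fix $l>0$ and let $n$ be large. The largest diameter of an $n$-vertex graph in SSE with maximum degree at least $n/\log^l n$ is at most $14$ if $l<1$, and is $\Theta(\log^l n)$ if $l>1$.
\end{corollary}

\section{Equilibria of Constant Degree in which Every Swap is Costly}\label{construction}

We take a skeleton graph $H$ of large degree and large diameter, and replace each of its vertices by a copy of a gadget $\Gamma$ of constant degree. Each edge of $H$ is realized by exchanging a few edges between two copies. In the resulting graph, of degree $10q$, most distances are equal to one number $D$. A new edge will save $O(q^{-2})$ per destination on average. Every old edge will be needed for an $\Omega(q^{-1})$ fraction of the destinations, whichever edge replaces it.

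\subsection{The Skeleton}

Let $L\ge11$ be odd, put $\Lambda=2L+1$, and let $Q,M$ be positive integers. We call the elements of $\{1,\dots,Q\}$ \emph{colors}, and write $\mathbf 1_j$ for the $j$-th unit vector. For $f\in\{0,\dots,2L\}^Q$, a color $j$ with $f_j=0$, and $0\le m\le L$, define $f^{j,m}$ by
\[
f^{j,m}_j=2m,\qquad f^{j,m}_i=\bigl(\min\{f_i-m,\;2L-2m\}\bigr)^+\quad(i\ne j).
\]
The path $f=f^{j,0},f^{j,1},\dots,f^{j,L}=2L\mathbf 1_j$ is the \emph{$j$-ray} from $f$. Let $F$ be the smallest set that contains the zero vector and all rays from its members. By induction, $f_i+f_{i'}\le2L$ for all $f\in F$ and $i\ne i'$. Let $H_0$ be the union of all rays from members of $F$, with the zero vector replaced by $M$ nonadjacent copies having the same neighbors.

\begin{lemma}\label{rays}
The following hold.
\begin{description}
\item[A.] Every $f\in F$ has at most $\kappa=2+\log_{3/2}(2L)$ nonzero coordinates. Hence $|F|\le(2LQ+1)^\kappa$.
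\item[B.] An edge of $H_0$ changes each coordinate by at most $2$. If it raises coordinate $j$ by $2$ on going from $g$ to $g'$, then it is the $m$-th edge of a $j$-ray, where $g'_j=2m$, and $g'$ is determined by $g$ and $j$. If it also lies on a ray of another color, its position there is $L+1-m$.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} Let $f$ be obtained from zero by the operations $(j_1,m_1),\dots,(j_u,m_u)$, and put $S_t=m_{t+1}+\dots+m_u$. If $f_j>0$ and $j$ was last used in operation $t<u$, then $f_j\le2m_t-S_t$. Thus $1\le S_t<2L$ and $S_{t-1}>3S_t/2$. At most $1+\log_{3/2}(2L)$ indices $t$ have these properties.

\emph{Part B.} The $m$-th edge of a $j$-ray sends $g$ to $g'$, where $g'_j=g_j+2$ and $g'_i=(\min\{g_i-1,2L-g'_j\})^+$ for $i\neq j$. So $g$ and $j$ determine $g'$, and each other coordinate drops by at most $2$. Suppose that coordinate $i$ drops by $2$, and let the ray start at $f$. Then $2L-2(m-1)\le f_i-(m-1)$. So $m-1\ge2L-f_i\ge f_{i'}$ for all $i'\notin\{i,j\}$, and these coordinates vanish at both ends of the edge. The edge thus joins $(2L-2m+2)\mathbf 1_i+(2m-2)\mathbf 1_j$ to $(2L-2m)\mathbf 1_i+2m\mathbf 1_j$. Its reverse is edge number $L+1-m$ of the $i$-ray from $2L\mathbf 1_j$. All the claims follow. \qed
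\end{proof}

The \emph{parity} of an edge is the parity of its position on a ray. It is well defined because $L$ is odd. The first edge of a $j$-ray is an \emph{entry edge of color $j$}. By the lemma, it has only one such color.

The skeleton $H$ has the vertices $(i,f)$, called \emph{sites}, where $i$ is a color and $f\in V(H_0)$. For each $i$ they span a copy of $H_0$. In addition, for $i\ne j$, a \emph{link} joins $(i,2L\mathbf 1_j)$ to $(j,2L\mathbf 1_i)$. Links are even and are not entry edges. Two consecutive edges of a path form a \emph{clean pair} if they have opposite parities and neither is an entry edge.

The \emph{colors of the site} $(i,f)$ are $i$ and all $j$ with $f_j>0$. The \emph{$j$-targets} are the $M$ sites $(j,0)$. Suppose that $j$ is not a color of $h=(i,f)$. The \emph{route} from $h$ to a $j$-target follows the $j$-ray from $f$ in copy $i$, then the link, and then, in reverse, the $i$-ray from the target in copy $j$. It has $\Lambda$ edges, of alternating parities. Its first edge is an entry edge of color $j$. The only other entry edges on it are edge $\Lambda$ and possibly edge $L$, and their colors are colors of $h$.

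\begin{lemma}\label{paths}
Suppose that $j$ is not a color of $h$. Every path from $h$ to a $j$-target has $\Lambda+e$ edges for some $e\ge0$, and at most $20e+8$ of its consecutive pairs are not clean. If $e=0$, the path is the route.
\end{lemma}
\begin{proof}
Give the site $(i,f)$ height $f_j$ if $i\ne j$, and height $4L+2-\max_{i'}f_{i'}$ if $i=j$. The path climbs from height $0$ to height $2\Lambda$, and an edge changes the height by at most $2$. Call an edge of the path \emph{fast} if it gains $2$. Then $e\ge0$ and at most $2e$ edges are not fast.

By Lemma~\ref{rays}, a fast edge ends at an even height $2m$ and has the parity of $m$. It can be an entry edge only if $m\in\{1,L,L+2,\Lambda\}$. The fast edges form at most $2e+1$ runs. So at most $2e+4(2e+1)$ edges are entry edges or are not fast, and every pair that is not clean contains one of them.

If $e=0$, all edges are fast. By Lemma~\ref{rays}, the path follows the $j$-ray and then the link. Its last $L$ edges, read from the target, raise one coordinate by $2$ each, so they form a ray as well. \qed
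\end{proof}

\subsection{The Gadget}

Let $q=2^p$ be a large constant. The \emph{symbols} are the $q$ elements of $A=\{1,2\}^p\subseteq\mathbb F_5^p$, and $\sigma(a)$ is the first coordinate of a symbol $a$. Note that $\sigma(a)+\sigma(a')\ne0$ in $\mathbb F_5$ for all $a,a'$. A \emph{letter} is a pair $(a,b)\in A\times\mathbb F_5$. Define the symmetric function
\[
\beta\bigl((a,b),(a',b')\bigr)=\langle a,a'\rangle+\sigma(a)b'+\sigma(a')b\in\mathbb F_5 .
\]
Let $s$ be large in terms of $q$ and put $T=105s+1$, so that $T\equiv1\pmod 7$.

A vertex of $\Gamma$ consists of $T$ letters, a \emph{register} $r\in\mathbb F_5$ and a \emph{phase} $\varphi\in\mathbb Z_7$. The edges are
\[
(x_0,\dots,x_{T-1};\,r;\,\varphi)\ \sim\ (x_1,\dots,x_T;\,r+\beta(x_0,x_T);\,\varphi+1).
\]
Traversing this edge from left to right is a \emph{forward} step, which \emph{writes} $x_T$. The opposite step is \emph{backward} and writes $x_0$. A walk is \emph{straight} if it is forward throughout or backward throughout. The \emph{word} of a vertex or an edge is its sequence of $T$ or $T+1$ symbols. The graph $\Gamma$ is simple and $10q$-regular. Reversing the letters and negating the register and the phase is an automorphism that exchanges the two directions. We call it the \emph{mirror}.

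A \emph{block} $P$ is specified by a phase $\psi$, a word $a_0\dots a_T$, and elements $b_1,\dots,b_{T-1},\rho\in\mathbb F_5$. Write $P_t=(a_t,b_t)$. The block is the complete bipartite subgraph of $\Gamma$ between its \emph{tail} and its \emph{head}, which are, respectively,
\begin{align*}
&\bigl\{\bigl((a_0,b),P_1,\dots,P_{T-1};\ \rho-\sigma(a_T)b;\ \psi\bigr): b\in\mathbb F_5\bigr\},\\
&\bigl\{\bigl(P_1,\dots,P_{T-1},(a_T,b);\ \rho+\langle a_0,a_T\rangle+\sigma(a_0)b;\ \psi+1\bigr): b\in\mathbb F_5\bigr\}.
\end{align*}
The blocks partition the edges of $\Gamma$. Steps from one vertex that have the same direction and write the same symbol lie in the same block.

\begin{lemma}\label{gadget}
The following hold.
\begin{description}
\item[A.] Let $x$ have phase $\varphi$. There is exactly one forward walk of length $T$ from $x$ to the tail of any block of phase $\varphi+1$, and exactly one backward walk of length $T$ from $x$ to the head of any block of phase $\varphi-2$.
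\item[B.] Let $y\ne w$ be vertices. Let $P$ be uniformly random among the blocks whose phase is that of $y$ and whose symbol $a_0$ is the last symbol of $y$. With probability at least $1/10$, there is a forward walk of length $T-1$ from $y$ to the tail of $P$, and there is none from $w$.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} The forward walk must write $(a_0,b),P_1,\dots,P_{T-1}$ for some $b$. The condition on its final register is a linear equation in $b$. The coefficient of $b$ is $\sigma(a)+\sigma(a_T)\ne0$, where $a$ is the first symbol of $x$. The second claim is the mirror image.

\emph{Part B.} Let $y$ have letters $y_1,\dots,y_T$ and register $r$, with $y_T=(a_0,b)$. The walk from $y$ exists exactly when $\rho$ equals
\begin{equation}\label{Phi}
\Phi(y)=r+\sum_{t=1}^{T-1}\beta(y_t,P_t)+\sigma(a_T)b .
\end{equation}
This has probability $1/5$. If $w$ has a different phase or last symbol, there is no walk from $w$. Otherwise consider $\Phi(y)-\Phi(w)$, an affine function of the coordinates of $P_1,\dots,P_{T-1},a_T$. Its coefficients and constant term are not all zero, because the linear form $\beta(y_t,\cdot)$ determines $y_t$. The coordinates are independent, and each is uniform on at least two values. Hence $\Phi(y)\ne\Phi(w)$ with probability at least $1/2$. As $\rho$ is independent of them, the claim follows. \qed
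\end{proof}

A \emph{forward match} of two words $u,v\in A^T$ is a common factor of length $m\ge1$ that is followed by $\alpha$ symbols in $u$ and preceded by $\alpha'$ symbols in $v$, where $\alpha+\alpha'\le m$. A \emph{backward match} is defined with $u$ and $v$ exchanged. The \emph{value} of a match is $m-\alpha-\alpha'$. Let $\delta(u,v)$ be the largest value of a match, or $0$ if there is none. A match of length $m$ has at most $(m+1)(m+2)$ possible placements.

\begin{lemma}\label{match}
Consider a walk in $\Gamma$ of length $\ell\le T$ from a vertex with word $u$ to a vertex with word $v$. Either it is straight of length $T$, or $u,v$ have a match of value at least $T-\ell$ such that the net number of steps in the direction of the match is $T-m-\alpha-\alpha'$. In particular, every walk between these vertices has length at least $T-\delta(u,v)$.
\end{lemma}
\begin{proof}
View the walk as moving a window of $T$ cells along a tape. By symmetry, assume that its final offset $o$ is nonnegative, and let its offsets range from $-\alpha$ to $o+\alpha'$. Then $\ell\ge o+2\alpha+2\alpha'$. Put $m=T-o-\alpha-\alpha'$. If $m\le0$, the walk is straight of length $T$. Otherwise $m$ cells never leave the window, and they form the required match. \qed
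\end{proof}

\subsection{The Random Graph}

Put $D=T+\Lambda(T+1)$ and $Q=D^4$. We assume that
\begin{equation}\label{sizes}
M\ge Q|F|\qquad\text{and}\qquad |V(H)|\le2^{s/10};
\end{equation}
the parameters are chosen in Section~\ref{finish}. Split $A$ into two halves, called even and odd. Make the following independent uniform choices.
\begin{enumerate}
\item For each color $j$, choose a set $Z_j\subset\mathbb Z_7$ of three consecutive phases. Also choose symbols $\lambda(j,\psi),\mu(j,\psi)\in A$ for each phase $\psi$.
\item For each edge $\varepsilon$ of $H$ and each phase $\psi$, choose a block $P(\varepsilon,\psi)$ of phase $\psi$. If $\varepsilon$ is an entry edge of color $j$, set $a_0=\lambda(j,\psi)$ and $a_T=\mu(j,\psi)$, and choose the other symbols from $A$. Otherwise choose all symbols from the half given by the parity of $\varepsilon$. In both cases choose $b_1,\dots,b_{T-1},\rho$ from $\mathbb F_5$.
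\end{enumerate}
The block $P(\varepsilon,\psi)$ is a \emph{port} of $\varepsilon$, unless $\varepsilon$ is an entry edge of color $j$ and $\psi\in Z_j$.

Call the outcome \emph{separated} if no factor of length $s$ occurs twice in the words of the chosen blocks, whether in two of them or at two positions of one. Two given occurrences agree with probability at most $(2/q)^{s-2}$, and there are at most $7\cdot2^{s/5}(T+1)$ occurrences. So the outcome is separated with probability $1-o(1)$ as $s\to\infty$.

For a separated outcome, define $G$ on $V(H)\times V(\Gamma)$ as follows. Start with one copy of $\Gamma$ at every site. For each edge $hh'$ of $H$ and each of its ports $P$, delete the edges of $P$ at $h$ and at $h'$. Join the tail of $P$ at $h$ completely to its head at $h'$, and the tail at $h'$ completely to the head at $h$.

The graph $G$ is a simple $10q$-regular cover of $\Gamma$: a walk in $\Gamma$ lifts uniquely once its initial site is given. We apply the terminology of $\Gamma$ to $G$ through the projection. A step \emph{meets} a port if its projection lies in that port. Only such steps can change the site.

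\subsection{Distances}

In this subsection the outcome is separated. We begin with two observations on where a walk can meet a port.

\begin{description}
\item[(O1)] The \emph{center} of a vertex $v$ is the factor of its word in positions $52s+1,\dots,53s$. It is a factor of each of the first $35s$ edges of any walk from $v$, and it has at most one occurrence in the ports. So these steps can meet only one port, and they stay in a set $\Omega(v)$ of at most two sites, which contains $\site(v)$.

The position of the occurrence determines a direction and a number $\tau(v)$. Within its first $35s$ steps, a straight walk from $v$ can meet a port only if it has this direction, and only at step $\tau(v)$. Moreover, the first $\tau(v)$ symbols that it writes must be the corresponding symbols of the port. Let $A(v)$ consist of the first $\min\{2,\tau(v)\}$ of these symbols. If the center occurs in no port, put $A(v)=\emptyset$.

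\item[(O2)] Let a straight walk end at the tail of a port going forward, or at its head going backward. Then none of its last $T+1-s$ steps meets a port. Indeed, the words of these edges contain $s$ consecutive symbols of that port in a shifted position.
\end{description}

A \emph{$j$-destination} is a vertex of $G$ whose site is a $j$-target. It is \emph{typical} if its word shares no factor of length $s$ with a chosen block. By (\ref{sizes}), the fraction of words that fail this condition is at most $7\cdot2^{s/5}(T+1)^2q^{-s}\le2^{-s/10}\le1/Q$.

\begin{lemma}\label{short}
Let $j$ be a color of no site in $\Omega(x)$, and let $z$ be a typical $j$-destination. Then $\dist(x,z)\le D+1$. Moreover, $\dist(x,z)\le D$ unless some block of the first edge of the route from $\site(x)$ to $\site(z)$ has $a_0,a_1\in A(x)$ or $a_{T-1},a_T\in A(x)$.
\end{lemma}
\begin{proof}
\emph{The start.} Let $x$ have phase $\varphi$. The phases $\varphi+1$ and $\varphi-2$ are not both in $Z_j$. By symmetry, assume that $\varphi+1\notin Z_j$. For $h\in\Omega(x)$, let $P_h$ be the port of phase $\varphi+1$ on the first edge of the route from $h$ to $\site(z)$. Lemma~\ref{gadget} gives a forward walk of length $T$ in $\Gamma$ to the tail of $P_h$, which we lift from $x$. All these walks first write the symbol $\lambda(j,\varphi+1)$, so their first steps lead to the same site $h\in\Omega(x)$. Take the walk belonging to this $h$. If it meets no port after its first step, it ends in the tail of $P_h$ at the site $h$.

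Otherwise (O1) and (O2) give $2\le\tau(x)<s$. Then $h=\site(x)$, and $P_h$ has $a_0,a_1\in A(x)$. In this case make one forward step that writes a symbol outside $A(x)$. It leads to a vertex $x'$ at the same site. The center of $x'$ lies in the same port as that of $x$, with $\tau(x')=\tau(x)-1$, but the last symbol of $x'$ disagrees with that port. So no straight walk from $x'$ meets a port within $35s$ steps. We start from $x'$ instead, at the price of one step.

\emph{The end.} In the same way, a straight walk of length $T$ leads from $z$ to a port of the last edge of the route. It meets no port, since $z$ is typical. We use this walk in reverse.

\emph{The middle.} We shall cross a port of the $t$-th edge of the route in direction $\eta_t\in\{+1,-1\}$, starting at phase $\varphi_t$, and then make $T$ more steps in that direction. This requires $\varphi_{t+1}=\varphi_t+2\eta_t$. The pairs $(\varphi_1,\eta_1)$ and $(\varphi_\Lambda,\eta_\Lambda)$ are prescribed by the two walks above. Put
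\[
\eta_2=\eta_1,\qquad \eta_{L-1}=\eta_L=\eta_{L+1}=+1,\qquad \eta_{\Lambda-1}=\eta_\Lambda .
\]
A sum of six free signs takes every value modulo $7$. So we can choose $\eta_3,\dots,\eta_{L-2}$ such that edge $L$ has a port of phase $\varphi_L$. We can then choose $\eta_{L+2},\dots,\eta_{\Lambda-2}$ such that $\varphi_\Lambda$ is as prescribed. All other inner edges of the route have ports of every phase.

For $t<\Lambda$, take any vertex $v$ on the side from which port $t+1$ is to be crossed. By Lemma~\ref{gadget}, a straight walk of length $T$ and direction $-\eta_t$ leads from $v$ to the side on which port $t$ is left. By (O1) and (O2), this walk can meet only port $t+1$, only at its first step, and only if $\eta_{t+1}=-\eta_t$. But in that case edges $t,t+1$ form a clean pair. The first symbol written belongs to port $t$, so it lies in the wrong half of $A$. Hence the walk meets no port.

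Since blocks are complete bipartite, all these pieces combine into a walk of length $T+\Lambda(T+1)=D$. \qed
\end{proof}

Let $z$ be a $j$-destination and let $h$ be a site that does not have color $j$. An \emph{itinerary} from a vertex $v$ to $z$ via $h$ selects one of the seven blocks, and a direction of crossing, for each edge of the route from $h$ to $\site(z)$. It has \emph{gaps} $0,\dots,\Lambda$, each of which is a pair of words. Gap $t$ consists of the word of the side on which block $t$ is left and the word of the side on which block $t+1$ is entered. In gap $0$ the first word is that of $v$, and in gap $\Lambda$ the second word is that of $z$.

Let $\delta_t\le T$ be the value of $\delta$ on gap $t$. The blocks of a clean pair have no symbol in common, so
\begin{equation}\label{six}
\delta_t=0\quad\text{unless}\quad t\in\{0,1,L-1,L,\Lambda-1,\Lambda\}.
\end{equation}

\begin{lemma}\label{long}
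Let $j$ be a color of no site in $\Omega(v)$, and let $z$ be a typical $j$-destination. Every walk of length $\ell\le D$ from $v$ to $z$ contains, in order, the crossings of an itinerary via some $h\in\Omega(v)$, all of whose blocks are ports. If $\ell_0$ steps precede the first of these crossings, then
\[
\ell\ \ge\ \ell_0+D-T-\sum_{t\ge1}\delta_t\ \ge\ D-\sum_{t\ge0}\delta_t .
\]
\end{lemma}
\begin{proof}
After $35s$ steps the walk is at a site $h\in\Omega(v)$. Erase the loops from its subsequent sequence of sites. This leaves a path in $H$ from $h$ to $\site(z)$, with $\Lambda+e$ edges, which the walk crosses in order.

By Lemma~\ref{match}, at least $T$ steps lie between the crossings of a clean pair. By separation, at least $T-s$ steps lie between those of any other consecutive pair. Since $z$ is typical, at least $T-s$ steps follow the last crossing. Lemma~\ref{paths} now gives
\[
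\ell\ge35s+(\Lambda+e)(T+1)-(20e+9)s=D+6s+1+(e-1)(T+1-20s).
\]
Hence $e=0$ and the path is the route. The stated inequalities follow by applying Lemma~\ref{match} to each gap. \qed
\end{proof}

Any two vertices have a common typical destination as in Lemma~\ref{short}, because $Q>4(\kappa+1)$. Together with (\ref{six}) and Lemma~\ref{long}, this shows that $G$ is connected and
\begin{equation}\label{diameter}
D/2\le D-6T\le\diam(G)\le2D+2 .
\end{equation}

\subsection{The Effect of a Swap}

The sets $\Omega(v)$ and $A(v)$ depend on the random choices, so we shall take a union bound over their possible values. A \emph{scenario} consists of
\begin{itemize}
\item elements $x,y,w\in V(H)\times V(\Gamma)$, with $y\ne w$, such that the projections of $x$ and $y$ are adjacent;
\item a set $\Omega^*$ of at most four sites, containing the sites of $x,y,w$;
\item a set $A^*$ of at most four symbols.
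\end{itemize}
There are $2^{O(T)}$ scenarios, as $q$ is constant. Fix one, and let $J$ be the set of colors of the sites in $\Omega^*$, so that $|J|\le4(\kappa+1)=O(\log D)$. Assume that the step from $x$ to $y$ is forward. In the other case we use the mirror images of the definitions below; the distribution of our random choices is invariant under the mirror.

Let $x$ have phase $\varphi$, let $j\notin J$, and let $z$ be a $j$-destination. All routes and itineraries below lead to $z$ from, or via, sites $h\in\Omega^*$. Write $P_h$ for the block of phase $\varphi+1$ on the first edge of the route from $h$. We define three random variables, which make sense for every outcome.

Let $X(z)$ be the maximum of $\sum_t\delta_t$ over the itineraries from $w$. Let $U(z)$ indicate that some block of the first edge of a route has $a_0,a_1\in A^*$ or $a_{T-1},a_T\in A^*$. Let $I(z)$ indicate that all of the following hold.
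\begin{enumerate}
\item[(i)] $Z_j=\{\varphi-2,\varphi-1,\varphi\}$, and $\lambda(j,\varphi+1)$ is the last symbol of $y$.
\item[(ii)] In every itinerary from $x$ or $w$ via $h\in\Omega^*$, we have $\delta_t=0$ for $t\ge1$. Moreover, any match in gap $0$ has length one and occupies the position $a_0$ of $P_h$.
\item[(iii)] No $P_h$ has $a_1\in A^*$.
\item[(iv)] In $\Gamma$, a forward walk of length $T-1$ leads from $y$ to the tail of $P_{\site(y)}$, and none leads from $w$ to the tail of $P_{\site(w)}$.
\end{enumerate}
Put $Y(z)=I(z)-U(z)-(X(z)-1)^+$. By (\ref{six}), $-6T\le Y(z)\le1$.

\begin{lemma}\label{swap}
Let the outcome be separated, and let $G'$ arise from $G$ when $x$ swaps $xy$ for $xw$. Take the scenario with $\Omega^*=\Omega(x)\cup\Omega(w)$ and $A^*=A(x)\cup A(w)$. Then every typical $j$-destination $z$ with $j\notin J$ satisfies
\[
\dist_{G'}(x,z)-\dist_G(x,z)\ge Y(z).
\]
\end{lemma}
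\begin{proof}
Lemmas~\ref{short} and~\ref{long} give $\dist_G(x,z)\le D+U(z)$ and $\dist_G(w,z)\ge D-X(z)$. Also
\[
\dist_{G'}(x,z)\ge\min\{\dist_G(x,z),\,1+\dist_G(w,z)\}.
\]
This proves the claim if $I(z)=0$. So let $I(z)=1$. It suffices to show that $\dist_{G'}(x,z)>D$. We prove that, in $G$, every walk of length at most $D$ from $x$ to $z$ starts with $xy$, and that $\dist_G(w,z)\ge D$.

Take such a walk from $x$. By Lemma~\ref{long} and (ii), an initial part of length $\ell_0\le T$ ends at some site $h\in\Omega^*$, on a side of a port of the first edge of the route from $h$. Apply Lemma~\ref{match} to this part. If it yields a match, then by (ii) this is a forward match of length one with the tail of $P_h$. The net number of forward steps is then $T-1$ or $T-2$. This is impossible, since that tail has phase $\varphi+1\equiv\varphi+T$.

The part is therefore straight of length $T$. It ends at phase $\varphi\pm1$, so the phase of the port is one of $\varphi-2,\dots,\varphi+1$. By (i), the part goes forward to the tail of $P_h$. Its first step writes the last symbol of $y$, and so leads to $\site(y)$. By (O1), (O2) and (iii), its later steps meet no port. Thus $h=\site(y)$. By (iv) and the uniqueness in Lemma~\ref{gadget}, the first step is $xy$.

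Now suppose that some walk from $w$ to $z$ has length at most $D-1$. Then $\ell_0\le T-1$. By Lemma~\ref{match} and (ii), its initial part is a forward walk of length $T-1$ to the tail of $P_h$ at a site $h$. The first symbol written is $a_1\notin A(w)$, so this part meets no port. Thus $h=\site(w)$, contradicting (iv). \qed
\end{proof}

\begin{lemma}\label{random}
If $q$ is a large enough constant, then the following holds with probability $1-o(1)$ as $s\to\infty$. In every scenario, the average of $Y(z)$ over all $j$-destinations $z$ with $j\notin J$ is at least $1/(100q)$.
\end{lemma}
\begin{proof}
Fix a scenario and condition on $\lambda(i,\cdot)$ and $\mu(i,\cdot)$ for $i\in J$. We do not condition on separation. Fix $j\notin J$ and a $j$-target, and let $z$ be a uniformly random vertex at that site. The constants in $O(q^{-1})$ and $O(q^{-2})$ below are absolute.

Along one itinerary, the symbols of all blocks and of $z$ are independent. The end symbols of the entry edges with colors in $J$ are constant. Every other symbol is uniform on at least $q/2$ values. In each of the six gaps in (\ref{six}), one of the two words has no constant symbol: it belongs to edge $1$, $2$, $L-1$, $L+1$ or $\Lambda-1$, or to $z$. So a given placement of length $m$ is a match with probability at most $(2/q)^m$. These six gaps involve only seven edges. Hence we need only consider a bounded number of itineraries.

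\emph{The variables $U$ and $X$.} Clearly $\mathbb E[U]=O(q^{-2})$. Fix an itinerary from $w$. For each of its six gaps, let $\delta'_t$ indicate that the last symbol of one word is the first symbol of the other. Let $\delta''_t$ be the largest length of a match of length at least two, or $0$ if there is none. Then $\delta_t\le\delta'_t+\delta''_t$, and so
\[
\Bigl(\sum_t\delta_t-1\Bigr)^+\le\sum_t\delta''_t+\sum_{t<t'}\delta'_t\delta'_{t'} .
\]
We have $\mathbb E[\delta'_t]=O(q^{-1})$ and
\[
\mathbb E[\delta''_t]\le\sum_{m\ge2}m(m+1)(m+2)(2/q)^m=O(q^{-2}).
\]
The $\delta'_t$ are independent, because the tail of a block has the end symbols $a_0,a_{T-1}$ and its head has the end symbols $a_1,a_T$. Therefore $\mathbb E[(X-1)^+]=O(q^{-2})$.

\emph{The variable $I$.} Condition (i) has probability $1/(7q)$. Conditioning on it fixes only one more symbol, the common symbol $a_0$ of the blocks $P_h$. Each placement of length $m$ that (ii) forbids still involves at least $\max\{1,m-1\}$ random symbols of one word. So, given (i), conditions (ii) and (iii) fail with probability $O(q^{-1})$.

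If $y$ and $w$ have the same site, (iv) has conditional probability at least $1/10$ by Lemma~\ref{gadget}. Otherwise the two blocks in (iv) belong to different edges and have independent values $\rho$. By (\ref{Phi}), the probability is then at least $\frac15\cdot\frac45$. Altogether, for large $q$,
\[
\mathbb E[Y]\ge\frac1{70q}-O(q^{-2})\ge\frac1{80q}.
\]

\emph{Concentration.} Let $Y_j$ be the average of $Y(z)$ over all $j$-destinations. It depends only on the random choices for the color $j$ and for the edges of the routes from $\Omega^*$ to the $j$-targets. Each such edge has an endpoint with color $j$, and all colors of its endpoints lie in $J\cup\{j\}$. These edge sets are thus disjoint for distinct $j\notin J$, and the $Y_j$ are independent.

Hoeffding's inequality~\cite{H63} states that the average of $m$ independent variables, each confined to an interval of length $b$, falls $\xi$ below its mean with probability at most $\exp(-2m\xi^2/b^2)$. Here $m\ge Q/2\ge T^4/2$, $b=6T+1$ and $\xi=1/(400q)$. So a scenario fails with probability $2^{-\Omega(T^2)}$. A union bound over the $2^{O(T)}$ scenarios completes the proof. \qed
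\end{proof}

\subsection{Proof of Theorem~\ref{core}}\label{finish}

Fix $q$ as in Lemma~\ref{random}, and put $d=10q$ and $\gamma=1/(200q)$. Note that $|V(\Gamma)|=35(5q)^T$. Let $s$ be the largest integer with $2^{s/20}|V(\Gamma)|\le n$. Then $s=\Theta(\log n)$, and $n/|V(\Gamma)|\le2^{s/10}$ for large $n$.

Let $L\ge11$ be the least odd integer with $D\ge2K$. If $C_0$ is large, then $K\ge24(T+1)$, and hence $D\le3K$. By Lemma~\ref{rays}, $2Q^2|F|=2^{O(\log^2K)}$, which is at most $2^{s/20}$ if $c_0$ is small. Let $M$ be the largest integer with
\[
N=Q\,(M+|F|-1)\,|V(\Gamma)|\le n .
\]
Then $M+|F|>2^{s/20}/Q\ge2Q|F|$, so (\ref{sizes}) holds. Also $n-N<Q|V(\Gamma)|\le n/Q\le n/K^2$.

Choose a separated outcome that satisfies Lemma~\ref{random}. The graph $G$ is $d$-regular and has $N$ vertices. By (\ref{diameter}), its diameter is between $K$ and $7K$.

Finally, consider any swap by a vertex $x$, with the scenario of Lemma~\ref{swap}. All but $(|J|+2)N/Q$ vertices are typical $j$-destinations with $j\notin J$. The distance from $x$ to each of the other vertices drops by at most $2D+2$. Since $Y\le1$, Lemmas~\ref{swap} and~\ref{random} give
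\[
W_{G'}(x)-W_G(x)\ \ge\ \Bigl(1-\frac{|J|+2}{Q}\Bigr)\frac{N}{100q}-\frac{(|J|+2)(2D+3)}{Q}\,N .
\]
As $|J|=O(\log D)$ and $Q=D^4$, the right-hand side is at least $\gamma N$ for large $n$. \qed

\section{Conclusions and Future Work}\label{conclusions}

We have shown that the bound $O(n/\Delta)$ of Nikoletseas et al.~\cite{NPRS15} is attained for $n2^{-c\sqrt{\log n}}\le\Delta\le cn/\log n$, and that the diameter is at most $14$ once $\Delta\ge Cn/\log n$. We do not know what happens between the two constants $c$ and $C$, and in particular whether the drop occurs at a single constant. We have not tried to optimize the number $14$.

Near the threshold, the vertex of large degree must owe almost all of its degree to leaves, by part C of Theorem~\ref{upper}. It would be interesting to determine the exact trade-off between degree and diameter for equilibria without leaves. Finally, the degree $d$ in Theorem~\ref{core} is a large constant, whereas Lemma~1 of~\cite{NPRS15} bounds the diameter by $9$ when there is a vertex of degree two. We leave open which is the smallest degree that allows regular equilibria of unbounded diameter.

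\end{document}
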